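# Every H-Matrix Has an Approximate LU Preconditioner of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a complex matrix of order $n$ whose comparison matrix is a nonsingular M-matrix, and let $0<\varepsilon<1$. We prove that, in a suitable ordering, the triangular factors of $A$ can be thinned and reweighted to $O(n/\varepsilon^2)$ nonzero entries so that each preconditioned iteration reduces the error by the factor $\varepsilon$, in an energy norm constructed from $A$. No symmetry, sparsity or bound on the condition number is assumed. The triangular solves take $O(\varepsilon^{-2}\log^3 n)$ parallel stages. The theorem also holds for block H-matrices with respect to the spectral norm, with ranks of off-diagonal blocks in place of nonzero entries and with constants independent of the block sizes. For point H-matrices and $n^{-1/4}\le\varepsilon\le 1/64$, every linear scheme that attains our Euclidean error bound needs order $n/\varepsilon^2$ operations in the worst case. The cost of constructing the factors is polynomial, not linear.

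**Key-Words:** H-matrix, M-matrix, Block H-matrix, Preconditioner, Approximate LU factorization, Convergence

## 1 Introduction

M-matrices and H-matrices arise from convection-diffusion equations, Markov chains and complementarity problems. We consider the linear system

$$Ax=b \tag{1}$$

with an H-matrix $A$ of order $n$. A nonsingular matrix $M$ defines the preconditioner $P=M^{-1}$ and the iteration

$$x^{m+1}=x^m+M^{-1}(b-Ax^m),\qquad m=0,1,2,\ldots, \tag{2}$$

whose iteration matrix is $T=I-M^{-1}A$. One wants $T$ to be small and $M^{-1}$ to be cheap to apply.

Gunawardena et al. [3] and Kohno et al. [4] accelerated the Gauss-Seidel method by eliminating a few entries of $A$. Liu [1] enlarged the admissible parameter intervals for H-matrices by means of a positive vector $u$ with $\langle A\rangle u>0$, and also tested triangular preconditioners. These results give convergence, but no rate that is uniform over the class. In Table 2 of [1], for instance, the preconditioned iteration count grows from 219 to 746 as $n$ grows from 60 to 210. That paper closes with an ideal also formulated by Benzi [2]: a preconditioner that has linear cost, scales in parallel, and is robust over a large class of problems. We show that, as far as its application is concerned, such a preconditioner exists for every H-matrix.

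Incomplete factorizations for M-matrices and H-matrices go back to Meijerink and van der Vorst [5] and Manteuffel [6]. Their existence theorems do not give a uniform rate either.

In 2015, Lee, Peng and Spielman [7] proved that symmetric diagonally dominant matrices have constant-factor approximate Cholesky factorizations with $O(n)$ nonzeros. Kyng et al. [8] extended this to Hermitian block diagonally dominant matrices with fixed block size.

In 2018, Cohen et al. [9] treated real Eulerian Laplacians, which are nonsymmetric. They computed approximate LU factors with $n\varepsilon^{-6}\log^{O(1)}n$ nonzeros in nearly linear time. Peng and Song [10] later gave a block elimination solver whose cost is governed by that of Eulerian sparsification.

In 2026, Peng, Sachdeva, Zhang and Zhao [11] proved that Eulerian sparsifiers with $O(n/\varepsilon^2)$ edges exist. Such sparsifiers can be inserted into the scheme of [10] to lower its cost for real matrices. They approximate the matrix rather than its triangular factors, and we do not use them.

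In this paper we obtain triangular factors with $O(n/\varepsilon^2)$ nonzeros for all complex H-matrices, together with a block version that is uniform in the block sizes. To our knowledge, this bound on the factors is new even for real nonsymmetric M-matrices. The construction is slower than those of [9, 10].

The proof keeps every Schur complement exact and thins only the pivot rows and columns. Its main difficulty is that complex or block pivots can be almost skew-Hermitian, so that the Hermitian part of a Schur complement need not control the errors. We introduce separate left and right energies, and prove that $A^{-1}$ has norm at most 4 between any two levels of the elimination (Theorem 10).

Several ingredients are borrowed. Strongly dominant pivot sets and tolerances that decrease with the level come from [7]. A norm that averages the energies of Schur complements comes from [9]. Qian and Sapatnekar [12] approximated the rows of exact factors separately by random walks. Our diagonal compensation follows the idea of modified incomplete factorization [13], and the selection of entries rests on the theorem of Batson, Spielman and Srivastava [14].

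Section 2 collects definitions and auxiliary results. Section 3 proves the energy estimates. Section 4 constructs the preconditioner and proves the convergence theorem. Section 5 gives a lower bound for arbitrary linear preconditioners.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\|X\|$ for the spectral norm, and $e=(1,\ldots,1)^T$. A matrix with $\|X\|\le1$ is a *contraction*. For square $X$ put $\operatorname{Re}X=(X+X^*)/2$. The order $\preceq$ is that of Hermitian matrices, and $\|x\|_K=(x^*Kx)^{1/2}$. All arithmetic is exact.

Matrices are partitioned into blocks $A_{ij}$ with square diagonal blocks of orders $r_i$, and vectors are partitioned accordingly. For a set $V$ of block indices put $r(V)=\sum_{i\in V}r_i$. The *point case* is the case in which all $r_i=1$.

Left multiplication by the inverse of the block diagonal reduces (1) to a system with $A_{ii}=I$. As in [1], we work with this normalization.

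**Definition 1** *(cf. [16]). Let $A_{ii}=I$ for all $i$. The comparison matrix $\langle A\rangle$ has diagonal entries $1$ and off-diagonal entries $-\|A_{ij}\|$. We call $A$ a block H-matrix if $\langle A\rangle$ is a nonsingular M-matrix, that is, if $\langle A\rangle^{-1}$ exists and is nonnegative. We then put*

$$u=\langle A\rangle^{-1}e>0,\qquad v=\langle A\rangle^{-T}e>0,\qquad \kappa=\big(\|\langle A\rangle^{-1}\|_1\,\|\langle A\rangle^{-1}\|_\infty\big)^{1/2},$$

*and $D_u=\operatorname{diag}(u_iI)$, $D_v=\operatorname{diag}(v_iI)$.*

In the point case these are the ordinary H-matrices with unit diagonal. Note that $\kappa^2=\max_i u_i\cdot\max_i v_i$.

**Definition 2** *Let $S$ be a block matrix indexed by $V$. Let $G$ be a real matrix indexed by $V$, with diagonal entries $d_i$ and off-diagonal entries $-w_{ij}$, and set $w_{ii}=0$. We say that $G$ dominates $S$ if*

$$Ge>0,\qquad G^Te>0,\qquad \operatorname{Re}S_{ii}\succeq d_iI,\qquad \|S_{ij}\|\le w_{ij}\quad(i\ne j).$$

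In this situation $G^T$ dominates $S^*$. We call $(S^*,G^T)$ the *adjoint pair*.

**Lemma 3** *If $G$ dominates $S$, block Gaussian elimination can be carried out on $S$ in any order. Each Schur complement of $G$ dominates the corresponding Schur complement of $S$, and the diagonal entries of $G$ do not increase during elimination.*

**Proof:** The inequality $\operatorname{Re}S_{ii}\succeq d_iI$ gives $\|S_{ii}^{-1}\|\le1/d_i$. Eliminating $i$ subtracts $w_{ji}w_{ik}/d_i$ from $G_{jk}$, and subtracts a block of at most this norm from $S_{jk}$. This preserves both block inequalities. The $j$th row sum of $G$ becomes $(Ge)_j+w_{ji}(Ge)_i/d_i>0$, and the column sums behave likewise. The result follows by induction. □

For a given order we write the exact factorization as $S=L\Delta^{-1}U$. The block rows of $U$ are the pivot rows, and the block columns of $L$ are the pivot columns. Their common block diagonal is $\Delta=\operatorname{diag}(\Delta_i)$. The upper factor of $S^*$ is $L^*$.

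**Lemma 4** *([14, 15]). Let $Z_\mu$ be finitely many Hermitian positive semidefinite matrices of order $\nu$, and let $0<\eta<1$. There are numbers $t_\mu\ge0$, at most $c_0\nu/\eta^2$ of them nonzero, such that*

$$0\preceq\sum_\mu(t_\mu-1)Z_\mu\preceq\eta\sum_\mu Z_\mu .$$

*Here $c_0$ is an absolute constant, and the $t_\mu$ can be computed deterministically in polynomial time.*

The real symmetric case is the main theorem of [15]. The Hermitian case follows from the real representation of order $2\nu$.

**Lemma 5** *Let $\gamma_{ij}\ge0$ for distinct $i,j\in V$, with $\sum_{j\ne i}\gamma_{ij}\le1$, and let $q$ be a positive integer. There is a set $V'\subset V$ with $r(V')\ge r(V)/2$ and a partition of $V'$ into at most $q$ classes such that*

$$\sum_{j\sim i}\gamma_{ij}\le 2/q\qquad(i\in V'),$$

*where $j\sim i$ means that $j\ne i$ lies in the class of $i$.*

**Proof:** Assign the indices to $q$ classes one at a time. Put $i$ in a class that minimizes $\sum_j(r_i\gamma_{ij}+r_j\gamma_{ji})$, the sum being over its present members. At the end, $\sum_i r_i\sum_{j\sim i}\gamma_{ij}\le r(V)/q$. The indices that violate the required inequality therefore have total order at most $r(V)/2$. Delete them. □

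**Lemma 6** *(Warren [17]). Let $f_1,\ldots,f_p$ be real polynomials of degree at most $s$ in $\nu\le p$ variables. As $z$ ranges over $\mathbb R^\nu$, there are at most $(11sp/\nu)^\nu$ different sets $\{i:f_i(z)>0\}$.*

Warren counts strict sign patterns. The form above follows by choosing one point for each set and subtracting a sufficiently small positive constant from every $f_i$.

## 3 Energy estimates for Schur complements

We begin with the obstacle mentioned in the introduction.

**Example 7** *Let*

$$A=\begin{bmatrix}1&-z\\-z&1\end{bmatrix},\qquad z=(1-t^2)\exp(\mathrm it),$$

*where $t>0$ is small. This is an H-matrix. Its second pivot is $1-z^2=-2\mathrm it+4t^2+O(t^3)$. Thus the ratio of the modulus of a pivot to its real part can be arbitrarily large.*

We therefore normalize the diagonal before taking Hermitian parts. Suppose that $G$ dominates $S$. Write $S=C-B$, where $C=\operatorname{diag}(C_i)$ is the block diagonal of $S$, and put

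$$D=\operatorname{diag}(d_iI),\qquad \Gamma=DC^{-1}.$$

The *right and left energies* are

$$K=\operatorname{Re}(\Gamma S)=D-\operatorname{Re}(\Gamma B),\qquad K'=\operatorname{Re}(S\Gamma)=D-\operatorname{Re}(B\Gamma). \tag{3}$$

Passing to the adjoint pair interchanges $K$ and $K'$.

For a contraction $g$, possibly rectangular, define

$$\psi(g;x,z)=|x|^2+|z|^2-2\operatorname{Re}(x^*gz).$$

**Lemma 8** *Let $g,h$ be contractions of compatible sizes.*

*(a) $\psi(g;x,z)\ge|x-gz|^2$.*

*(b) $\psi(gh;x,z)^{1/2}\le\psi(g;x,y)^{1/2}+\psi(h;y,z)^{1/2}$.*

*(c) Let $\Gamma$ be any nonsingular matrix with $\operatorname{Re}\Gamma^{-1}\succeq I$, and put $x'=\Gamma^*x$. Then $\Gamma$ is a contraction, and*

$$\psi(\Gamma g;x,z)=\psi(\Gamma;x,x')+\psi(g;x',z),$$

$$|x-x'|^2\le\psi(\Gamma;x,x'),\qquad \psi(g;x,z)\le2\psi(\Gamma g;x,z).$$

**Proof:** Part (a) follows from $|gz|\le|z|$. The three values of $\psi$ in (b) are the squared distances between the points

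$$\big(g^*x,\sqrt{|x|^2-|g^*x|^2},\,0\big),\qquad (y,0,0),\qquad \big(hz,\,0,\sqrt{|z|^2-|hz|^2}\big).$$

So (b) is the triangle inequality.

In (c) we have $\operatorname{Re}(x^*x')=\operatorname{Re}(x'^*\Gamma^{-1}x')\ge|x'|^2$. Hence

$$|x-x'|^2\le|x|^2-|x'|^2=\psi(\Gamma;x,x'),$$

which also shows that $\Gamma$ is a contraction. The identity follows by expansion. Finally, (b) for the product $Ig$ gives

$$\psi(g;x,z)\le2|x-x'|^2+2\psi(g;x',z)\le2\psi(\Gamma g;x,z).\qquad\square$$

**Lemma 9** *If $G$ dominates $S$, then $0\prec K\preceq2D$ and $0\prec K'\preceq2D$. Moreover, for every $y$,*

$$\|\Gamma^*y\|_{K'}\le\sqrt2\,\|y\|_K,\qquad \|y-\Gamma^*y\|_D\le\sqrt2\,\|y\|_K .$$

**Proof:** For nonzero $x,y$, the Cauchy-Schwarz inequality and the positive row and column sums of $G$ give

$$|x^*By|\le\sum_{i,j}w_{ij}|x_i||y_j|<\|x\|_D\|y\|_D .$$

Thus $\bar B=D^{-1/2}BD^{-1/2}$ has norm less than one. The matrix $\Gamma$ commutes with $D$ and satisfies the hypothesis of Lemma 8(c). The first assertion now follows from (3).

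Put $\xi=D^{1/2}y$ and $\xi'=\Gamma^*\xi$. By Lemma 8(c),

$$2\|y\|_K^2=\psi(\Gamma\bar B;\xi,\xi)=\psi(\Gamma;\xi,\xi')+\psi(\bar B;\xi',\xi)\ge|\xi-\xi'|^2 .$$

This is the second inequality. By Lemma 8(b),

$$2\|\Gamma^*y\|_{K'}^2=\psi(\bar B\Gamma;\xi',\xi')\le2\psi(\bar B;\xi',\xi)+2\psi(\Gamma;\xi,\xi')=4\|y\|_K^2 .\qquad\square$$

Now let $G_0$ dominate $S_0$ on $V_0$, and let $V_0\supset V_1\supset\cdots$ be nonempty sets. Denote by $(S_k,G_k)$ the pair of Schur complements on $V_k$, and by $D^{(k)},\Gamma^{(k)},K_k,K_k'$ its associated matrices. Define the seminorms

$$\|y\|_k=\|y_{V_k}\|_{K_k},\qquad \|x\|_k'=\|x_{V_k}\|_{K_k'} .$$

Vectors and matrices on $V_k$ are extended by zero when necessary.

**Theorem 10** *Fix $k$, and suppose that $|x^*b|\le\|x\|_k'$ for all $x$. Then $\|S_0^{-1}b\|_j\le4$ for every $j$.*

**Proof:** Put $y=S_0^{-1}b$. The hypothesis forces $b$ to vanish outside $V_k$. Hence $S_ly_{V_l}=b_{V_l}$ for $l\le k$. With $x^l=(\Gamma^{(l)})^*y_{V_l}$ we obtain

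$$\|y\|_l^2=\operatorname{Re}\big((x^l)^*b\big)\le\|x^l\|_k'\qquad(l\le k). \tag{4}$$

For $l=k$, Lemma 9 and (4) give $\|y\|_k\le\sqrt2$ and $\|x^k\|_k'\le2$.

Let $j\le k$. On $V_k$ we have $K_k'\preceq2D^{(k)}\preceq2D^{(j)}$ by Lemmas 9 and 3. Therefore (4) and Lemma 9 give

$$\begin{aligned}\|y\|_j^2&\le\|x^k\|_k'+\sqrt2\,\|x^j-y_{V_j}\|_{D^{(j)}}+\sqrt2\,\|y_{V_k}-x^k\|_{D^{(k)}}\\&\le2+2\|y\|_j+2\sqrt2 .\end{aligned}$$

It follows that $\|y\|_j\le2+\sqrt2<4$.

Let $j>k$, and assume $\|y\|_j\ne0$. The vector $f=K_jy_{V_j}/\|y\|_j$ satisfies $|z^*f|\le\|z\|_j$ for all $z$. Apply the case just proved to the adjoint pair, with $j$ and $k$ interchanged. This gives $\|S_0^{-*}f\|_k'\le4$. Consequently

$$\|y\|_j=f^*y=(S_0^{-*}f)^*b\le4 .\qquad\square$$

## 4 Convergence theorem for H-matrices

Let $G$ dominate $S$ on $V$. We eliminate a set $F\subset V$ for which

$$\sum_{j\in F}(w_{ij}+w_{ji})\le d_i/2\qquad(i\in F). \tag{5}$$

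Put $Q=(w_{ij}/d_i)$ and $N^F=\sum_{t\ge1}(Q_{FF})^t$. Order $V$ with $F$ first, and let $S=L\Delta^{-1}U$. For $i\in F$ and $j>i$, take a singular value decomposition

$$-U_{ij}=\sum_{\mu\in I_{ij}}\sigma_\mu\phi_\mu\chi_\mu^*, \tag{6}$$

where the index sets $I_{ij}$ are disjoint. In the point case, (6) just separates the modulus of an entry from its phase.

**Lemma 11** *Under assumption (5), the following statements hold for every $y$.*

*(a) For $i\in F$ we have $\|\Delta_i^{-1}\|\le2/d_i$ and $\sum_{j>i}\|U_{ij}\|\le d_i$. If also $j\in F$ and $j>i$, then $\|U_{ij}\|\le d_iN^F_{ij}$.*

*(b) $\displaystyle\sum_{i\in F}d_i\,|\Delta_i^{-1}(Uy)_i|^2\le96\|y\|_K^2$.*

*(c) $\displaystyle\sum_{i\in F}\sum_{j>i}\sum_{\mu\in I_{ij}}\sigma_\mu|\phi_\mu^*y_i-\chi_\mu^*y_j|^2\le48\|y\|_K^2$.*

**Proof:** Add an absorbing state $\partial$, with $Q_{i\partial}=1-\sum_{j\in V}Q_{ij}$ and $y_\partial=0$. Put $g_{ij}=B_{ij}/w_{ij}$, taking $g_{ij}=0$ if $w_{ij}=0$ or $j=\partial$. Put $h_{ij}=\Gamma_ig_{ij}$, where $\Gamma_i=d_iC_i^{-1}$. These matrices are contractions, and $C_i^{-1}B_{ij}=Q_{ij}h_{ij}$.

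Fix $i\in F$, and let $J\subset F$ be the set of its predecessors. Let $X_0=i,X_1,\ldots$ be the Markov chain with transition probabilities $Q$. Let $\tau$ be the first time $t\ge1$ with $X_t\notin J$. By (5), $\Pr(\tau>t)\le2^{-t}$. Define the random contraction

$$g=g_{X_0X_1}h_{X_1X_2}\cdots h_{X_{\tau-1}X_\tau}.$$

For $j\ge i$ we have $U_{ij}=S_{ij}-S_{iJ}S_{JJ}^{-1}S_{Jj}$. Insert the expansion

$$S_{JJ}^{-1}=\sum_{t\ge0}\big(C_{JJ}^{-1}B_{JJ}\big)^tC_{JJ}^{-1},$$

which converges absolutely by (5). This gives

$$U_{ij}=\delta_{ij}C_i-d_i\,\mathbb E\big[g\,\mathbf 1_{X_\tau=j}\big],\qquad (Uy)_i=C_i\,\mathbb E\big[y_i-\Gamma_ig\,y_{X_\tau}\big]. \tag{7}$$

Write $p_{ij}=\Pr(X_\tau=j)$. Then $\|U_{ij}\|\le d_ip_{ij}$ for $j>i$, and $p_{ij}\le N^F_{ij}$ for $j\in F$. Also

$$\Delta_i=C_i(I-Y_i),\qquad \|Y_i\|\le p_{ii}\le\Pr(X_1\in F)\le1/2 . \tag{8}$$

These facts prove (a).

Next put

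$$\omega_i=\mathbb E\,\psi(\Gamma_ig;y_i,y_{X_\tau}),\qquad \lambda_j=\sum_{l\in V\cup\{\partial\}}Q_{jl}\,\psi(h_{jl};y_j,y_l).$$

Since $G$ has positive column sums,

$$\sum_{j\in V}d_j\lambda_j=\|y\|_D^2+\sum_{j,l\in V}w_{jl}|y_l|^2-2\operatorname{Re}(y^*\Gamma By)\le2\|y\|_K^2 .$$

Let $\psi_t=\psi(h_{X_tX_{t+1}};y_{X_t},y_{X_{t+1}})$. By Lemma 8(b) and the Cauchy-Schwarz inequality,

$$\psi(\Gamma_ig;y_i,y_{X_\tau})\le\Big(\sum_{0\le t<\tau}\psi_t^{1/2}\Big)^2\le3\sum_{0\le t<\tau}(3/2)^t\psi_t .$$

The event $t<\tau$ is determined by $X_0,\ldots,X_t$ and forces these states to lie in $F$. Hence

$$\omega_i\le3\sum_{t\ge0}(3/2)^t\sum_{j\in F}\big((Q_{FF})^t\big)_{ij}\lambda_j .$$

By (5), $\sum_{i\in F}d_i((Q_{FF})^t)_{ij}\le2^{-t}d_j$. Therefore

$$\sum_{i\in F}d_i\omega_i\le12\sum_{j\in F}d_j\lambda_j\le24\|y\|_K^2 . \tag{9}$$

By (7), (8), Jensen's inequality and Lemma 8(a), we have $|\Delta_i^{-1}(Uy)_i|^2\le4\omega_i$. Thus (9) proves (b).

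For (c), the singular values in (6) are at most $d_ip_{ij}$, so

$$\begin{aligned}\sum_{\mu\in I_{ij}}\sigma_\mu|\phi_\mu^*y_i-\chi_\mu^*y_j|^2&\le d_ip_{ij}\big(|y_i|^2+|y_j|^2\big)+2\operatorname{Re}(y_i^*U_{ij}y_j)\\&=d_i\,\mathbb E\big[\psi(g;y_i,y_j)\mathbf 1_{X_\tau=j}\big].\end{aligned}$$

By Lemma 8(c), the sum over $j>i$ is at most $2d_i\omega_i$. Now apply (9). □

The next lemma carries out one level of the construction.

**Lemma 12** *Let $G$ dominate $S$ on $V$, and let $0<\eta\le1/20$. There is a set $F$ with $r(F)\ge r(V)/32$, divided into at most $\lceil4/\eta^2\rceil$ classes, with the following property. Order $F$ first, class by class, and write $S=L\Delta^{-1}U$. Then the block rows $U_{i\cdot}$ and block columns $L_{\cdot i}$, $i\in F$, have replacements $\tilde U_{i\cdot}$ and $\tilde L_{\cdot i}$ of the same triangular shape such that:*

*(a) The ranks of their off-diagonal blocks add up to at most $4c_0r(V)/\eta^2$.*

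*(b) $\tilde U_{ij}=0$ and $\tilde L_{ji}=0$ whenever $j\sim i$.*

*(c) The matrix $E=\sum_{i\in F}\big(\tilde L_{\cdot i}\Delta_i^{-1}\tilde U_{i\cdot}-L_{\cdot i}\Delta_i^{-1}U_{i\cdot}\big)$ satisfies*

$$|x^*Ey|\le300\,\eta\,\|x\|_{K'}\|y\|_K\qquad\text{for all }x,y .$$

**Proof:** *Choice of $F$.* Apply Lemma 5 with $\gamma_{ij}=(w_{ij}+w_{ji})/(2d_i)$ and $q=8$. One of the classes, say $F'$, has $r(F')\ge r(V)/16$, and it satisfies (5).

Put $N=N^{F'}$, and let $N'$ be the corresponding matrix for the adjoint pair. By (5), both have row sums at most one. Apply Lemma 5 on $F'$ with $\gamma_{ij}=(N_{ij}+N'_{ij})/2$ and $q=\lceil4/\eta^2\rceil$. We obtain a set $F\subset F'$ with $r(F)\ge r(V)/32$, and classes for which

$$\sum_{j\sim i}(N_{ij}+N_{ij}')\le\eta^2\qquad(i\in F). \tag{10}$$

The set $F$ still satisfies (5), and $N^F_{ij}\le N_{ij}$.

*Thinning.* For $\mu\in I_{ij}$, let $a_\mu\in\mathbb C^{r(F)}$ have $i$th block $\sqrt{\sigma_\mu/d_i}\,\phi_\mu$ and all other blocks zero. Define $c_\mu\in\mathbb C^{r(V)}$ by

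$$c_\mu^*y=\sqrt{\sigma_\mu}\,(\phi_\mu^*y_i-\chi_\mu^*y_j).$$

Call $\mu$ *inner* if $j\sim i$, and *outer* otherwise. Lemma 11 and (10) give

$$\sum_\mu a_\mu a_\mu^*\preceq I,\qquad \sum_{\mu\text{ inner}}a_\mu a_\mu^*\preceq\eta^2I,\qquad \sum_\mu c_\mu c_\mu^*\preceq48K . \tag{11}$$

Set $t_\mu=0$ for inner $\mu$. For outer $\mu$, choose $t_\mu$ by applying Lemma 4 to the matrices

$$Z_\mu=\begin{bmatrix}a_\mu\\c_\mu\end{bmatrix}\begin{bmatrix}a_\mu\\c_\mu\end{bmatrix}^*,$$

whose order is at most $2r(V)$. Define

$$\tilde U_{ij}=-\sum_{\mu\in I_{ij}}t_\mu\sigma_\mu\phi_\mu\chi_\mu^*\quad(j>i),\qquad \tilde U_{ii}=\Delta_i+\sum_{j>i}\sum_{\mu\in I_{ij}}(t_\mu-1)\sigma_\mu\phi_\mu\phi_\mu^* . \tag{12}$$

Obtain $\tilde L^*$ from $L^*$ by the same procedure for the adjoint pair. Statements (a) and (b) follow at once.

*The error.* Let $R$ consist of the block rows of $\tilde U-U$ indexed by $F$. Define $R'$ in the same way from $\tilde L^*-L^*$. The diagonal compensation in (12) yields

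$$D_{FF}^{-1/2}R=\sum_\mu(t_\mu-1)a_\mu c_\mu^* .$$

Consider the contribution of each type of index to $\xi^*D_{FF}^{-1/2}Ry$, where $|\xi|=1$. By (11) and the Cauchy-Schwarz inequality, the inner contribution has modulus at most $\eta\sqrt{48}\,\|y\|_K$.

The outer sum is the off-diagonal block of the positive semidefinite matrix $\sum_{\mu\text{ outer}}(t_\mu-1)Z_\mu$. By Lemma 4 and (11), the diagonal blocks of this matrix are bounded by $\eta I$ and $48\eta K$. So the outer contribution obeys the same bound. Since $2\sqrt{48}<14$, and the same argument applies to $R'$,

$$|D_{FF}^{-1/2}Ry|\le14\eta\|y\|_K,\qquad |D_{FF}^{-1/2}R'x|\le14\eta\|x\|_{K'} . \tag{13}$$

Finally,

$$x^*Ey=\sum_{i\in F}\Big[(R'x)_i^*\Delta_i^{-1}(Uy)_i+\big(\Delta_i^{-*}(L^*x)_i\big)^*(Ry)_i+(R'x)_i^*\Delta_i^{-1}(Ry)_i\Big].$$

Use (13) and Lemma 11(a),(b) for both pairs, with $\sqrt{96}<10$. This gives

$$|x^*Ey|\le(140\eta+140\eta+392\eta^2)\|x\|_{K'}\|y\|_K\le300\eta\|x\|_{K'}\|y\|_K .\qquad\square$$

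We can now prove the main result.

**Theorem 13** *There is an absolute constant $c_1$ with the following property. Let $A$ be a complex block H-matrix of order $n\ge2$ in the sense of Definition 1, with arbitrary block sizes, and let $0<\varepsilon<1$. There are a symmetric permutation of the blocks, with exact factorization $A=L\Delta^{-1}U$, and block lower and upper triangular matrices $\tilde L,\tilde U$ such that*

$$M=\tilde L\Delta^{-1}\tilde U$$

*is nonsingular and the following statements hold for $T=I-M^{-1}A$.*

*(a) The factors satisfy*

$$\sum_{i\ne j}\big(\operatorname{rank}\tilde L_{ij}+\operatorname{rank}\tilde U_{ij}\big)\le c_1n/\varepsilon^2 .$$

*In the point case this counts their off-diagonal nonzeros, each of which is a positive multiple of the corresponding entry of $L$ or $U$.*

*(b) The indices fall into at most $c_1\varepsilon^{-2}\log^3n$ consecutive classes, and neither factor couples two different indices of one class.*

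*(c) There is an inner product norm $\|\cdot\|_*$ such that $\|Ty\|_*\le\varepsilon\|y\|_*$ for all $y$. In particular, $\rho(T)\le\varepsilon$.*

*(d) With $H=\operatorname{Re}(D_vAD_u)\succ0$, we have for all $m\ge0$ and all $b$*

$$\|D_u^{-1}T^mA^{-1}b\|_H\le4\varepsilon^m\|D_vb\|_{H^{-1}},\qquad \|T^mA^{-1}\|\le8\kappa\,\varepsilon^m . \tag{14}$$

*The factors can be constructed deterministically with polynomially many (in $n$ and $1/\varepsilon$) arithmetic operations, square roots and singular value decompositions.*

**Proof:** Put $S_0=D_vAD_u$ and $G_0=\operatorname{diag}(v)\langle A\rangle\operatorname{diag}(u)$. Then $G_0e=v$ and $G_0^Te=u$, so $G_0$ dominates $S_0$. The diagonal blocks of $S_0$ are $u_iv_iI$. Hence $\Gamma^{(0)}=I$ and $K_0=K_0'=H$. We first construct factors for $S_0$.

Set

$$\ell=1+32\ln n,\qquad \theta_k=\frac1{4(k+1)^2}+\frac1{2\ell},\qquad \eta_k=\frac{\varepsilon\theta_k}{2400}.$$

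Start with the full index set $V_0$. At level $k$, apply Lemma 12 to $(S_k,G_k)$ with $\eta=\eta_k$, obtaining a set $F_k$ and an error matrix $E_k$. Let $(S_{k+1},G_{k+1})$ be the *exact* Schur complements on $V_{k+1}=V_k\setminus F_k$. Stop when this set is empty.

Since $r(V_k)\le(31/32)^kn$, there are at most $\ell$ levels. Summing over these levels gives $\sum_k\theta_k\le\pi^2/24+1/2<1$.

Order the indices as $F_0,F_1,\ldots$, and assemble the thinned rows and columns into triangular factors. Their total off-diagonal rank is at most

$$4c_0\sum_k\frac{r(V_k)}{\eta_k^2}\le64\cdot2400^2c_0\,\frac n{\varepsilon^2}\sum_{k\ge0}(k+1)^4\Big(\frac{31}{32}\Big)^k=O(n/\varepsilon^2).$$

Because $\theta_k\ge1/(2\ell)$, the number of classes is at most $\sum_k\lceil4/\eta_k^2\rceil=O(\ell^3/\varepsilon^2)$.

Let $M_0$ be the resulting approximate factorization of $S_0$. Then $M_0-S_0=\sum_kE_k$. Put $W=S_0^{-1}(M_0-S_0)$, and define two norms by

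$$\|y\|_{\rm av}^2=\sum_k\theta_k\|y\|_k^2,\qquad \|y\|_{\max}=\max_k\|y\|_k .$$

They are norms because $K_0\succ0$, and $\|y\|_{\rm av}\le\|y\|_{\max}$. Lemma 12(c) and Theorem 10 give, for all $j$ and $k$,

$$\|S_0^{-1}E_ky\|_j\le4\cdot300\,\eta_k\|y\|_k=\frac\varepsilon2\,\theta_k\|y\|_k .$$

Summing over $k$ and using the Cauchy-Schwarz inequality, we find

$$\|Wy\|_{\max}\le\frac\varepsilon2\,\|y\|_{\rm av}.$$

Thus $W$ has operator norm at most $\varepsilon/2$ in both norms. It follows that $M_0=S_0(I+W)$ is nonsingular, and that

$$T_0=I-M_0^{-1}S_0=(I+W)^{-1}W$$

has operator norm at most $\varepsilon/(2-\varepsilon)\le\varepsilon$ in both norms. By Theorem 10 with $k=0$, every $f$ satisfies

$$\|T_0^mS_0^{-1}f\|_H\le\varepsilon^m\|S_0^{-1}f\|_{\max}\le4\varepsilon^m\|f\|_{H^{-1}} . \tag{15}$$

Now replace each of the three factors $X$ of $M_0$ by $D_v^{-1}XD_u^{-1}$. This preserves block ranks, and it turns the exact factors of $S_0$ into those of $A$. Together with (12), this proves (a) and (b).

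We have $M=D_v^{-1}M_0D_u^{-1}$ and $T=D_uT_0D_u^{-1}$. So (c) holds with $\|y\|_*=\|D_u^{-1}y\|_{\rm av}$. Taking $f=D_vb$ in (15) gives the first inequality in (14).

For the second, the inequality $2|y_i||y_j|\le|y_i|^2+|y_j|^2$ gives

$$y^*Hy\ge\frac12\sum_i\big((G_0e)_i+(G_0^Te)_i\big)|y_i|^2=\frac12\sum_i(u_i+v_i)|y_i|^2 .$$

Hence $|D_uy|^2\le2\max_iu_i\,\|y\|_H^2$ and $\|D_vb\|_{H^{-1}}^2\le2\max_iv_i\,|b|^2$. Combining these with the first inequality proves the second.

The construction uses only Gaussian elimination, the greedy procedure of Lemma 5, the matrices $N^F=(I-Q_{FF})^{-1}-I$, the decompositions (6), and Lemma 4. This proves the last assertion. □

**Corollary 14** *Let $A$ and $M$ be as in Theorem 13, and put $r=\max_ir_i$.*

*(a) Once constructed, $M^{-1}$ can be applied with $O(nr/\varepsilon^2)$ operations in parallel depth $O(\varepsilon^{-2}\log^4n)$.*

*(b) For $\varepsilon=1/2$, $x^0=0$ and $0<\delta<1$, iteration (2) reaches $|x-x^m|\le\delta|b|$ in $\lceil\log_2(8\kappa/\delta)\rceil$ steps. Each step costs one product with $A$ and $O(nr)$ further operations.*

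*(c) In $m$ steps, right-preconditioned GMRES reduces the Euclidean residual norm to at most $8\kappa\|A\|\varepsilon^m$ times its initial value.*

**Proof:** Store each off-diagonal block as a sum of rank-one terms, and store the inverses of the diagonal blocks of $\tilde L$ and $\tilde U$. Each rank-one term costs $O(r)$ operations, and the diagonal blocks cost $O(\sum_ir_i^2)=O(nr)$. The unknowns of one class can be computed simultaneously in depth $O(\log n)$. This proves (a).

Part (b) follows from $x-x^m=T^mA^{-1}b$. For (c), compare GMRES with the residual polynomial $(I-AM^{-1})^m=AT^mA^{-1}$. □

**Example 15** *Let $(\pi_{ij})$ be a doubly stochastic matrix with zero diagonal, let $R_{ij}$ be arbitrary unitary matrices of order $r$, and let $z\in\mathbb C$ with $|z|<1$. Put $A_{ii}=I$ and $A_{ij}=-z\pi_{ij}R_{ij}$. Then $A$ is a block H-matrix with $\kappa=1/(1-|z|)$. It may be dense, highly nonnormal and nearly singular. Nevertheless, a preconditioner costing $O(nr)$ operations gives $|x-x^m|\le8\cdot2^{-m}|b|/(1-|z|)$ from $x^0=0$. Up to an absolute constant, this is the cost of multiplying by one block diagonal matrix with full blocks.*

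**Remark 16** *The construction respects the usual structures. If $A$ is Hermitian, the two pairs coincide and we may take $\tilde L=\tilde U^*$. Then $M$ is positive definite and the eigenvalues of $M^{-1}A$ lie in $[1-\varepsilon,1+\varepsilon]$.*

*If $A$ is a point M-matrix, the off-diagonal entries in (12) are nonpositive. By Lemma 4, Lemma 11(a) and (11), the diagonal entries in (12) are at least $d_i/2-\eta^2d_i>0$. Hence $\tilde L$ and $\tilde U$ are M-matrices and $M^{-1}\ge0$.*

**Remark 17** *In the point case, no hypothesis on the moduli of the entries alone can cover more matrices, apart from row permutations and scalings. Indeed, Camion and Hoffman [18] proved that if all complex matrices with prescribed moduli are nonsingular, then they become strictly diagonally dominant after a row permutation and a positive column scaling.*

## 5 A lower bound for other preconditioners

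We now show that the cost $n/\varepsilon^2$ cannot be reduced by abandoning the triangular form.

**Definition 18** *A linear scheme of length $s\ge n$ starts from inputs $z_1,\ldots,z_n$ and computes*

$$z_{n+t}=\alpha_tz_{i(t)}+\beta_tz_{j(t)},\qquad i(t),j(t)<n+t,\quad t=1,\ldots,s,$$

*with fixed complex coefficients. Its last $n$ values form the output $Pz$.*

The indices and coefficients may depend on $A$ in any way. Triangular solves, sparse approximate inverses, fixed numbers of relaxation sweeps and linear multigrid cycles are all linear schemes.

Since $TA^{-1}=A^{-1}-M^{-1}$, Theorem 13 provides in the point case a scheme of length $O(n/\varepsilon^2)$ with

$$\|A^{-1}-P\|\le8\kappa\varepsilon . \tag{16}$$

**Theorem 19** *Let $n^{-1/4}\le\varepsilon\le1/64$. There is an M-matrix $A$ of order $n$, with unit diagonal and $\kappa=2$, for which every linear scheme satisfying (16) has length at least $2^{-21}n/\varepsilon^2$.*

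**Proof:** We use a counting argument. Put

$$d=\lfloor(64\varepsilon)^{-2}\rfloor,\qquad a=\lfloor n/(2d)\rfloor,\qquad h=ad .$$

The assumptions give $n\ge64^4$, $d\ge2^{-13}\varepsilon^{-2}$, $a\ge\sqrt n$ and $n/4\le h\le n/2$.

Let $\mathcal B$ be the set of $d\times d$ arrays of permutation matrices of order $a$. Each $B\in\mathcal B$ has order $h$ and contains $hd$ ones, and $\mathcal B$ has $(a!)^{d^2}\ge(a/3)^{hd}$ members. The matrices

$$A_B=\begin{bmatrix}I&-B/d\\0&I\end{bmatrix}\oplus I_{n-2h}$$

are M-matrices with $\kappa=2$. The $(1,2)$ block of $A_B^{-1}$ is $B/d$.

Let $s$ be the largest, over $B\in\mathcal B$, of the shortest length of a scheme satisfying (16) for $A_B$. If $s>n^2/4$, we are done. Otherwise choose such a scheme $P_B$ for each $B$, padded to length $s$. Let $\Omega_B$ be the set of positions in the $(1,2)$ block at which the entry of $P_B$ has real part greater than $1/(2d)$.

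By (16), the squared Frobenius error in this block is at most $256h\varepsilon^2$. So $\Omega_B$ differs from the support of $B$ in at most $1024hd^2\varepsilon^2\le hd/4$ positions.

If $\Omega_B=\Omega_{B'}$, the supports of $B$ and $B'$ differ in at most $hd/2$ positions. Then $B'$ arises by moving at most $hd/4$ ones of $B$, each within its row of its permutation matrix. For fixed $B$ there are at most $2^{hd}a^{hd/4}$ such $B'$. The number of different sets $\Omega_B$ is therefore at least

$$\big(a^{3/4}/6\big)^{hd}\ge n^{hd/4}\ge n^{nd/16}.$$

On the other hand, there are at most $(n+s)^{2s}\le n^{4s}$ choices of the indices $i(t),j(t)$. For each choice, the real parts of the $n^2$ entries of $P$ are polynomials of degree at most $s$ in $4s\le n^2$ real variables. By Lemma 6 they produce at most $(11n^2/4)^{4s}\le n^{12s}$ sets.

Thus $n^{16s}\ge n^{nd/16}$, and $s\ge nd/256\ge2^{-21}n/\varepsilon^2$. □

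**Remark 20** *Theorem 19 concerns the one-step accuracy (16). It is not a lower bound for making the spectral radius small. The Jacobi matrices of the $A_B$ are nilpotent, which shows why a norm estimate such as (14) says more than $\rho(T)\le\varepsilon$.*

## 6 Conclusions

Every complex H-matrix has a triangular preconditioner with $O(n)$ nonzeros and polylogarithmic parallel depth that halves the error in each step, in a suitable energy norm. For the Euclidean accuracy (16), the worst-case cost of applying a linear preconditioner has exact order $n/\varepsilon^2$ when $n^{-1/4}\le\varepsilon\le1/64$. For block H-matrices with respect to the spectral norm, total off-diagonal rank $O(n/\varepsilon^2)$ suffices for all block sizes.

These results concern the size of the preconditioner and the cost of applying it. Our construction passes through an exact factorization, and its constants are far too large for direct practical use. We have not analyzed rounding errors. We leave open whether factors with the same guarantees can be constructed in time proportional to the number of nonzeros of $A$.
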